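# Spatial Coupling Achieves Performatively Optimal Policies under Self-Reinforcing Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative reinforcement learning the deployed policy changes the environment, and the goal is a performatively optimal (PO) policy. The efficient guarantee of Chen and Huang requires a regularizer that dominates the feedback, so that every stationary policy is optimal. This excludes strong habit formation and network effects, under which exponentially many suboptimal policies can be both stable and locally optimal. We replace regularizer dominance by a condition on the direction of the feedback. For monotone environments with self-reinforcing rewards and transitions, we obtain **a fully polynomial algorithm for an $\epsilon$-PO policy at every regularization level, including zero**. The reward feedback may be arbitrarily strong. The size of the transition feedback is limited only by a contraction condition that gives each policy a unique steady state. The algorithm borrows spatial coupling from coding theory: it runs a chain of copies of value iteration, each of which averages over its neighbors. The analysis rests on a finite-time, dimension-free theorem, which shows that such a chain attains the highest fixed-point potential of any monotone gradient system. We also give sample-based versions, and prove that dropping any one of our three order conditions makes the problem NP-hard.

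## 1 Introduction

A reinforcement learning system deployed on a population changes that population. Often the change reinforces itself. Recommended content becomes more popular (Chaney et al., 2018), and a platform with more active users retains each user more easily. Such systems can lock into a poor operating point that no small change of policy improves.

Mandal et al. (2023) modeled policy-dependent environments as performative reinforcement learning. They and most later works (Rank et al., 2024; Mandal, 2026) seek *performative stability (PS)*, meaning optimality in the induced environment held fixed. Chen and Huang (2025) gave the first convergence guarantee to a *performatively optimal (PO)* policy, which maximizes the value actually received. They proved that every stationary policy is PO when an entropy regularizer dominates the feedback. Without this condition, their guarantee and that of Basu et al. (2025) keep a bias that further iterations do not remove.

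Regularizer dominance thus succeeds by ruling out lock-in, which is the situation where optimality matters most. This leads to the following question.

> ***Q:** Can a PO policy be found in polynomial time when self-reinforcing feedback is strong enough to create bad local optima?*

### 1.1 Our Contributions

We give a positive answer for monotone environments with increasing returns (Assumption 2).

- We show that gradient dominance fails in this class, and identify a replacement. The optimality conditions form an order-preserving gradient map, and a PO policy corresponds to its fixed point of highest potential (Section 3).

- We prove that a spatially coupled chain attains this potential within $\epsilon$ after $\mathcal O(\epsilon^{-2})$ rounds, for any such map. The theorem needs no concavity, smoothness or lattice structure, and is independent of the dimension (Section 4.1).

- We obtain an algorithm that finds an $\epsilon$-PO policy with $\mathcal O(\epsilon^{-4})$ updates and polynomial dependence on all other parameters (Section 4.2). It can be run from samples of a population simulator. If the transitions are fixed and known, ordinary policy deployments suffice (Section 4.3).

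- We prove that none of the three parts of Assumption 2 can be dropped unless P = NP (Section 5).

## 2 Preliminary: Performative Reinforcement Learning

### 2.1 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces with $|\mathcal A|\ge2$. Let $\rho$ be the initial distribution and $\gamma\in(0,1)$ the discount factor. The states are partitioned into *types*, such as user groups, and transitions do not change the type. A single type is allowed. Type $k$ has mass $\rho_k>0$ under $\rho$.

Let $\mathcal D$ be the set of distributions on $\mathcal S\times\mathcal A$ with these type masses. The environment responds to the population's behavior $d\in\mathcal D$ with a kernel $p_d$ and rewards $r_d(s,a)\in[0,1]$, both continuously differentiable in $d$. Define the mean reward and the state inflow by
$$\Phi(d)=\sum_{s,a}d(s,a)r_d(s,a),\qquad m(d)=(1-\gamma)\rho+\gamma\sum_{s,a}d(s,a)p_d(\cdot|s,a).$$

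A vector is *balanced* if it sums to zero on each type. Gradients are taken within the affine hull of $\mathcal D$, so they are balanced. For $v\in\mathbb R^{\mathcal S}$, write $G_v(d)=\nabla_d\langle m(d),v\rangle$. Let $\mathrm{sp}(f)$ be the largest difference between two values of $f$ within one type.

**Assumption 1 (Sensitivity).** There are $R<\infty$ and $\theta<1$ such that, for all $d,d'\in\mathcal D$,
$$\mathrm{sp}(\nabla\Phi(d))\le R,\qquad \|m(d)-m(d')\|_1\le\theta\|d-d'\|_1 .$$

The constant $R$ measures the reward feedback and is unrestricted. One may take $\theta=\gamma(\tau+\kappa)$ whenever this is below one. Here $\tau$ bounds the total variation distance between rows of $p_d$ of the same type, and each row is $\kappa$-Lipschitz in $d$ for the $\ell_1$ norm.

For a state distribution $\nu$ and a policy $\pi$, write $(\nu\circ\pi)(s,a)=\nu(s)\pi(a|s)$. By Assumption 1, the equation $d=m(d)\circ\pi$ has a unique solution $d_\pi$, the *steady state* of $\pi$. It is the occupancy measure of $\pi$ in the environment $(p_\pi,r_\pi):=(p_{d_\pi},r_{d_\pi})$.

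For $\lambda\ge0$, the performative value function of Chen and Huang (2025) is therefore
$$V_\lambda(\pi)=\mathbb E_{\pi,p_\pi,\rho}\sum_{t\ge0}\gamma^t\big[r_\pi(s_t,a_t)-\lambda\log\pi(a_t|s_t)\big]=\frac{J(d_\pi)}{1-\gamma}.$$
Here $J=\Phi+\lambda\,\mathrm{Ent}$, and $\mathrm{Ent}(d)$ is the conditional entropy of $a$ given $s$ under $d$. Throughout, we set
$$B=\frac{R+\lambda\log|\mathcal A|}{1-\theta}.$$

**Definition 1 (PO).** A policy $\pi$ is $\epsilon$-PO if its *gap* $\max_{\pi'}V_\lambda(\pi')-V_\lambda(\pi)$ is at most $\epsilon$.

### 2.2 The Existing Guarantee under Regularizer Dominance

Chen and Huang (2025) assume that $r_\pi$ and $p_\pi$ are smooth and Lipschitz in $\pi$, with Euclidean Lipschitz constants $\epsilon_r$ and $\epsilon_p$. They also assume that every state has occupancy at least $D$. Since $D\le1/|\mathcal S|$, their dominance condition forces
$$\lambda\ge\frac{4\epsilon_r|\mathcal S|^3\sqrt{|\mathcal A|}}{1-\gamma}.$$
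For fixed $\gamma$ it also forces $\epsilon_p=\mathcal O(|\mathcal S|^{-3})$, however large $\lambda$ is. Their result allows feedback in any direction, provided it is this weak. We will restrict the direction and impose no condition on $\lambda$.

## 3 Self-Reinforcing Performative Reinforcement Learning

### 3.1 Self-Reinforcing Environments

Each type is partially ordered, for example by engagement, and has a least and a greatest state. States of different types are incomparable. The actions form a distributive lattice, such as a chain of promotion levels or the subsets of a catalogue. "Increasing" always means weakly increasing.

Let $\mathcal K$ be the closed convex cone of functions $f$ on $\mathcal S\times\mathcal A$ such that, for all $s\le s'$ and all $a,b$,
$$f(s,a)\le f(s',a),\qquad f(s,a\wedge b)+f(s',a\vee b)\ge f(s,a)+f(s',b).\tag{1}$$
Let $\mathcal C\subset\mathcal K$ consist of the functions that are also increasing in $a$. We order action-value functions and distributions by
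$$Q\preceq Q'\iff Q'-Q\in\mathcal C,\qquad d\preceq d'\iff\langle f,d'-d\rangle\ge0\ \text{ for all }f\in\mathcal C .$$

**Assumption 2 (Self-reinforcement).** For all $d,d'\in\mathcal D$ and every increasing $v\in\mathbb R^{\mathcal S}$:

- (i) *Complementary rewards:* $\nabla\Phi(d)\in\mathcal K$.
- (ii) *Monotone dynamics:* $G_v(d)\in\mathcal C$.
- (iii) *Increasing returns:* if $d\preceq d'$, then $\nabla\Phi(d)\preceq\nabla\Phi(d')$ and $G_v(d)\preceq G_v(d')$.

Without feedback, (i) and (ii) are conditions of the classical monotone MDP type (Topkis, 1998), and (iii) is vacuous. With feedback, (iii) says that more engagement raises the marginal effect of further engagement.

**Examples.** Call a nonnegative member of $\mathcal C$ a *feature*. Suppose that
$$r_d(s,a)=r_0(s,a)+\sum_j f_j(s,a)\varphi_j(d),\tag{2}$$
where $r_0\in\mathcal K$, the $f_j$ are features, and each $\varphi_j$ is a polynomial with nonnegative coefficients in averages $\langle g,d\rangle$ of features $g$. Suppose that $p_d(U|s,a)$ has the same form, with $r_0\in\mathcal C$, for every upward closed set $U$ of states. Then Assumption 2 holds, because the gradient of such a polynomial is a combination of features with nonnegative coefficients that increase with $d$.

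For instance, let a user of type $k$ have activity $\ell\in\{0,1\}$ and receive a promotion level $a\ge0$. Let $z_k(d)$ be any nonnegatively weighted sum of the active masses of all types. The user is next active with probability $c_0+c_1\ell+c_2a+(c_3+c_4a)z_k(d)$, where all $c_j\ge0$. The reward, before rescaling to $[0,1]$, is $\ell(1+z_k(d))$ minus an arbitrary promotion cost depending on $k$ and $a$.

### 3.2 Failure of Gradient Dominance

**Proposition 1.** For every $n$ there is an $n$-state instance satisfying Assumptions 1–2, with $R=2$ and $\lambda=0$, in which all $2^n$ deterministic policies are PS and are strict local maximizers. One of them has gap $\frac1{2(1-\gamma)}$.

The instance is a weighted two-action version of the reward $r_\pi(s,a)=\pi(a|s)$ in the experiment of Chen and Huang (2025).

**Remark:** With one-state types and two actions, Assumption 2 says that each partial derivative of $\Phi$ is increasing in $(\pi(1|s))_s$. Multilinear extensions of supermodular set functions have this property, so our problem contains approximate submodular minimization. With controlled transitions, however, $V_\lambda$ need not be supermodular in the policy (Appendix C), so submodular minimization does not apply directly.

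### 3.3 Monotone Gradient Structure

**Definition 2.** A *monotone gradient system* consists of:

- a convex subset $X$ of a real vector space that is preordered by a convex cone;
- a symmetric bilinear product $x\cdot y$, possibly indefinite, with $x\cdot y\ge0$ whenever $x,y\succeq0$;
- an order-preserving map $T:X\to X$ and a function $H:X\to\mathbb R$ such that
$$Tx\cdot(y-x)\le H(y)-H(x)\le Ty\cdot(y-x)\qquad\text{whenever }x\preceq y.\tag{3}$$

Its *potential* is $E(x)=H(x)-\frac12x\cdot x$. A *bracket* is a pair $x_{\rm lo}\preceq x_{\rm hi}$ in $X$ with $x_{\rm lo}\preceq Tx_{\rm lo}$ and $Tx_{\rm hi}\preceq x_{\rm hi}$. The *width* of the bracket is $K=(x_{\rm hi}-x_{\rm lo})\cdot(x_{\rm hi}-x_{\rm lo})$.

For $\lambda>0$, let $v_Q(s)=\lambda\log\sum_ae^{Q(s,a)/\lambda}$ and $\pi_Q(a|s)\propto e^{Q(s,a)/\lambda}$. Order $X=\mathcal D\times\mathcal K$ componentwise, and define
$$\begin{aligned}T(d,Q)&=\big(m(d)\circ\pi_Q,\ \ \nabla\Phi(d)+G_{v_Q}(d)\big),\\ H(d,Q)&=\Phi(d)+\langle m(d),v_Q\rangle,\\ (d,Q)\cdot(d',Q')&=\langle d,Q'\rangle+\langle d',Q\rangle .\end{aligned}\tag{4}$$
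The first component of $T$ advances the population. The second is a soft Bellman update that also credits each state-action pair with its effect on the environment.

Let $d_{\rm lo}$ place the mass of every type on its least state and the least action. Define $d_{\rm hi}$ likewise with the greatest ones.

**Theorem 1 (Monotone Gradient Structure).** Suppose Assumptions 1–2 hold and $\lambda>0$.

- (a) Eq. (4) defines a monotone gradient system.
- (b) For each $d$, the equation $Q=\nabla\Phi(d)+G_{v_Q}(d)$ has a unique solution $Q[d]$. The points $x_{\rm lo}=(d_{\rm lo},Q[d_{\rm lo}])$ and $x_{\rm hi}=(d_{\rm hi},Q[d_{\rm hi}])$ form a bracket of width at most $4B$. Between them lies a fixed point $x^*$ with $E(x^*)=\max_\pi J(d_\pi)$.
- (c) If $(d,Q)\in X$ and $\mathrm{sp}(Q)\le R/(1-\theta)$, then
$$J(d_{\pi_Q})\ge E(d,Q)-B\,\|m(d)\circ\pi_Q-d\|_1 .$$

**Implications of Theorem 1:** It suffices to find an approximate fixed point of nearly the highest potential. Iterating $T$ from the ends of the bracket only reaches the least and greatest fixed points in it. The best fixed point may be any of exponentially many in between.

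## 4 Spatially Coupled Value Iteration (SC-VI) Algorithm

### 4.1 Finite-Time Saturation

Fix a monotone gradient system, a bracket, and integers $w,L\ge1$. We place a copy $x_i$ at every site $i\in\mathbb Z$. Sites $i\le0$ are pinned at $x_{\rm lo}$, and sites $i>L$ at $x_{\rm hi}$. The free sites $1\le i\le L$ start from $x_i^0=x_{\rm lo}$ and follow
$$x_i^{t+1}=T\bar x_i^t,\qquad \bar x_i^t=\frac1{2w+1}\sum_{|j|\le w}x_{i+j}^t .\tag{5}$$

**Theorem 2 (Saturation).** The iterates $x_i^t$ are increasing in both $i$ and $t$. For every fixed point $x^*$ with $x_{\rm lo}\preceq x^*\preceq x_{\rm hi}$ and every $t\ge L$,
$$\frac1L\sum_{i=1}^LE(\bar x_i^t)\ge E(x^*)-K\Big(\frac{7w}L+\frac1w\Big).$$

**Intuition and Novelty for Proving Theorem 2:** Suppose first that the right end were pinned at the unknown $x^*$. Shifting the chain by one site shows that it cannot come to rest while a long stretch has much lower potential than $x^*$. This shift argument comes from the theory of spatially coupled codes (Yedla et al., 2012, 2014). We bound its error by telescoping, which removes the need for smoothness.

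The real chain is pinned at $x_{\rm hi}$ and might overshoot. The new step is to show that overshooting cannot hurt. We raise the right end from $x^*$ to $x_{\rm hi}$ at time $s$, and prove that raising it one round earlier never lowers the final potential of the chain. Hence the real chain does at least as well as one that knew the answer, at every finite time.

### 4.2 Convergence to a PO Policy

> **Algorithm 1: Spatially Coupled Value Iteration (SC-VI)**
>
> 1. **Inputs:** integers $w,L$ and a coefficient $\lambda>0$.
> 2. **Initialize:** compute the bracket of Theorem 1(b).
> 3. Run the recursion (5) with the map (4) for $2L$ rounds. Write $\bar x_i^t=(\bar d_i^t,\bar Q_i^t)$.
> 4. **Output:** $\pi_{\bar Q_i^t}$, with $(i,t)$ uniform on $\{1,\dots,L\}\times\{L,\dots,2L-1\}$.

Let $h$ be the number of steps in the longest strictly increasing sequence in $\mathcal S\times\mathcal A$. Then $1\le h\le|\mathcal S|+|\mathcal A|$, and $h$ does not grow with the number of types. Our main result is the following.

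**Theorem 3.** Suppose Assumptions 1–2 hold and $\lambda>0$. With $L=2h^2w^2$, the output of Algorithm 1 has expected gap at most $\frac{21B}{(1-\gamma)w}$. Thus, for $0<\epsilon\le B/(1-\gamma)$, expected gap $\epsilon$ is reached with two Bellman equations for the initialization and
$$2L^2=\mathcal O\Big(\frac{h^4B^4}{(1-\gamma)^4\epsilon^4}\Big)$$
evaluations of $T$. In particular, the best of the $L^2$ candidate outputs is $\epsilon$-PO.

**Remark:** The bound does not involve $1/\lambda$. For $\lambda=0$, run the algorithm to accuracy $\epsilon/2$ with coefficient $\frac{(1-\gamma)\epsilon}{2\log|\mathcal A|}$. This raises every value by between $0$ and $\epsilon/2$, so the expected unregularized gap is at most $\epsilon$.

**Comparison with Existing Works:** Stronger reward feedback invalidates the guarantee of Chen and Huang (2025), whereas here it only raises the cost polynomially. Theorem 3 also needs no lower bound on state occupancies. Our assumptions do not contain theirs, since we require order structure. An exact evaluation of $T$ also uses more information than a policy evaluation, which we address next.

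### 4.3 Learning from Samples

The learner knows the orders, $\rho$, $\gamma$ and the constants in the assumptions. Time is counted in real arithmetic operations, including $\exp$ and $\log$.

**Theorem 4.** Suppose Assumptions 1–2 hold and $\lambda\ge0$. Suppose also that $\nabla\Phi$, and $G_v$ for all $v$ with $\mathrm{sp}(v)\le1$, are $\beta$-Lipschitz from $\ell_1$ to $\ell_\infty$. In either setting below, expected gap $\epsilon$ is reached with time and samples polynomial in $|\mathcal S|,|\mathcal A|,R,\lambda,\beta,\frac1{1-\theta},\frac1{1-\gamma},\frac1D$ and $\frac1\epsilon$.

- (a) *Population simulator.* A query $(d,s,a)$ returns $r_d(s,a)$ and a sample from $p_d(\cdot|s,a)$. Here $D=\min_k\rho_k$.
- (b) *Deployments only.* The kernel is fixed and known, and $d_\pi(s)\ge D$ for all $\pi$ and $s$. The learner sees only trajectories of policies deployed in their own induced environments.

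**Intuition and Novelty for Proving Theorem 4:** Positive feedback can amplify an error exponentially in the number of rounds, so direct error propagation fails. We instead tilt the problem upward by a small random amount. A noisy run is then trapped between the exact runs for two neighboring tilts. Exact runs increase with the tilt and are bounded, so most neighboring runs are close.

## 5 Necessity of the Order Conditions

**Theorem 5.** There is a constant $\epsilon_0>0$ with the following property. If any one of (i), (ii), (iii) is removed from Assumption 2, then finding an $\epsilon_0$-PO policy is NP-hard. This holds with $\lambda=0$, $\gamma=\theta=\frac12$, bounded $R$ and $h$, a fixed kernel, and explicit polynomial rewards.

In the hard instances without (iii), every reward still increases with $d$. So positive externalities alone do not make the problem tractable.

## 6 Conclusion

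Self-reinforcing feedback can create exponentially many stable local optima, yet in monotone environments it leaves the PO policy approximable in fully polynomial time. A chain of coupled copies finds it without regularizer dominance. Two cases remain open. One is learning from deployments alone when the transitions also respond. The other is the regime $\theta\ge1$, where a policy may have several steady states.

# Appendix

## A Related Works

**Spatial Coupling:** The coupled recursion and its saturation phenomenon come from coding theory (Kudekar et al., 2011). The closest results to Theorem 2 are those of Yedla et al., whose coupled potential and shift argument we adapt. They study limiting fixed points of smooth recursions. Their vector result (2012) uses the coordinatewise order and concerns convergence to the extreme fixed point, and their result for a general optimum (2014) is scalar. Theorem 2 covers an unknown interior optimum, an arbitrary cone and a polynomial number of rounds. A related selection of potential maximizers occurs in global games (Frankel et al., 2003).

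**Complementarities:** Adlakha and Johari (2013) and Dianetti et al. (2021) use order conditions similar to ours to reach extremal mean field equilibria, which correspond to PS policies. Bach (2019) globally minimizes submodular functions on products of chains.

**Performative Prediction:** The supervised framework is due to Perdomo et al. (2020). Miller et al. (2021) reach its optimum under conditions that make the objective convex. Anagnostides et al. (2026) show that even stability is intractable in general just beyond the weak-feedback regime.

## B Supporting Lemmas

Write $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$, and let $\mathrm{ent}_\pi(s)$ be the entropy of $\pi(\cdot|s)$. A function that is constant on each type lies in both $\mathcal C$ and $-\mathcal C$. Adding it to $Q$ changes neither the order, nor $T$, nor $E$.

**Lemma 1.** If $\delta$ is balanced, then $|\langle f,\delta\rangle|\le\frac12\mathrm{sp}(f)\|\delta\|_1$. Under Assumption 1, $\Phi$ is $\frac R2$-Lipschitz in $\ell_1$, and $\mathrm{sp}(G_v(d))\le\theta\,\mathrm{sp}(v)$.

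*Proof.* Subtracting from $f$ its midrange on each type gives the first claim, and the second follows from it. For the third, let $\delta$ be the difference of two point masses of the same type. The derivative of $m$ along $\delta$ is balanced and has $\ell_1$ norm at most $2\theta$. This holds in the relative interior of $\mathcal D$, and hence everywhere by continuity. So $\langle G_v(d),\delta\rangle\le\theta\,\mathrm{sp}(v)$. ∎

**Lemma 2.** Let $\Gamma=2h^2$. There is $e:\mathcal S\times\mathcal A\to[0,\Gamma]$ such that $e+f\in\mathcal C$ whenever $\|f\|_\infty\le1$. Consequently,
$$d\preceq d'\quad\Longrightarrow\quad\|d'-d\|_1\le\langle e,d'-d\rangle\le\Gamma .\tag{6}$$

*Proof.* Let $\mathrm{ht}$ denote the number of steps in the longest strictly increasing sequence ending at a given state or action. In a finite distributive lattice, $\mathrm{ht}(a\vee b)+\mathrm{ht}(a\wedge b)=\mathrm{ht}(a)+\mathrm{ht}(b)$.

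Put $e(s,a)=2(\mathrm{ht}(s)+\mathrm{ht}(a))^2$. It grows by at least $2$ between distinct comparable points, so $e+f$ is increasing. In the second inequality of (1), $e$ has slack $4jk$, where
$$j=\mathrm{ht}(a)-\mathrm{ht}(a\wedge b),\qquad k=\mathrm{ht}(s')-\mathrm{ht}(s)+\mathrm{ht}(b)-\mathrm{ht}(a\wedge b).$$
If $jk\ge1$, this slack absorbs $f$. If $jk=0$, then either $a\le b$, or $s=s'$ and $b\le a$. In both cases the inequality is an identity for every function. For (6), take $f=-\mathrm{sign}(d'-d)$. ∎

**Lemma 3.** Let $Q,Q'\in\mathcal K$ with $Q\preceq Q'$, and let $f\in\mathcal C$. Then $\pi_Qf\le\pi_{Q'}f$ pointwise. Moreover, $\pi_Qf$, $v_Q$ and $v_{Q'}-v_Q$ are increasing functions of the state.

*Proof.* We use the inequality of Holley (1974). It states that if positive distributions on a finite distributive lattice satisfy $\mu_1(a\wedge b)\mu_2(a\vee b)\ge\mu_1(a)\mu_2(b)$ for all $a,b$, then $\mathbb E_{\mu_1}g\le\mathbb E_{\mu_2}g$ for every increasing $g$.

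By (1), it applies to $\pi_Q(\cdot|s)$ and $\pi_Q(\cdot|s')$ when $s\le s'$. Since $f$ increases in both arguments, $\pi_Qf$ is increasing. It also applies to $\pi_Q(\cdot|s)$ and $\pi_{Q'}(\cdot|s)$, by (1) with $s'=s$ and because $Q'-Q$ increases in $a$. This gives $\pi_Qf\le\pi_{Q'}f$.

The function $v_Q$ is increasing because $Q$ increases in $s$. Finally,
$$v_{Q'}-v_Q=\int_0^1\pi_{Q+t(Q'-Q)}(Q'-Q)\,dt$$
is an integral of increasing functions. ∎

## C Proof of Proposition 1

Take $n$ one-state types of equal mass and $\mathcal A=\{0,1\}$. Let $r_d(s,a)=c_{s,a}\,n\,d(s,a)$, where $\{c_{s,0},c_{s,1}\}=\{\frac12,1\}$. With $x_s=\pi(1|s)=n\,d(s,1)$,
$$\Phi=\frac1n\sum_s\big[c_{s,1}x_s^2+c_{s,0}(1-x_s)^2\big].$$
Conditions (i) and (ii) are trivial. The quantity $n\,\partial\Phi/\partial x_s$ lies in $[-2,2]$ and increases with $x$, which gives $R=2$ and (iii). It is negative at $x_s=0$ and positive at $x_s=1$, so every deterministic policy is a strict local maximizer. Such a policy is PS because its unused actions earn zero. The best deterministic policy has $\Phi=1$ and the worst has $\Phi=\frac12$. ∎

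For the remark after the proposition, take one type with states and actions $\{0,1\}$. Let the initial state be $0$, the next state be $a$, and the reward be $1-a$. Both assumptions hold. Listing a policy by its actions at states $0$ and $1$, we have $V_0(0,0)=V_0(0,1)$ and $V_0(1,1)=0<V_0(1,0)$. This violates supermodularity.

## D Proof of Theorem 1

**Part (a).** By Lemma 3, $v_Q$ is increasing, so (i) and (ii) give $T(X)\subseteq X$. Let $(d,Q)\preceq(d',Q')$. Integrating (ii) along the segment from $d$ to $d'$ gives $\langle m(d),v\rangle\le\langle m(d'),v\rangle$ for increasing $v$. For $f\in\mathcal C$, Lemma 3 then yields
$$\langle f,m(d)\circ\pi_Q\rangle=\langle m(d),\pi_Qf\rangle\le\langle m(d'),\pi_Qf\rangle\le\langle f,m(d')\circ\pi_{Q'}\rangle .\tag{7}$$
The second component of $T$ changes by
$$[\nabla\Phi(d')-\nabla\Phi(d)]+[G_{v_{Q'}}(d')-G_{v_{Q'}}(d)]+G_{v_{Q'}-v_Q}(d).$$
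All three terms lie in $\mathcal C$, by (ii), (iii) and Lemma 3. So $T$ preserves order.

The product is nonnegative on the cone by the definition of the two orders. The derivative of $H$ at $x$ in a feasible direction $u$ is $Tx\cdot u$. Integrating along a segment and using the monotonicity of $T$ gives (3).

**Part (b): the bracket.** We have $\mathrm{sp}(v_Q)\le\mathrm{sp}(Q)$ and $\mathrm{sp}(v_Q-v_{Q'})\le\mathrm{sp}(Q-Q')$. On balanced vectors, $\mathrm{sp}$ is a norm. By Lemma 1, the map $Q\mapsto\nabla\Phi(d)+G_{v_Q}(d)$ is a $\theta$-contraction in this norm, and it preserves the bound
$$\mathrm{sp}(Q)\le R/(1-\theta).\tag{8}$$
Hence $Q[d]$ exists, is unique and satisfies (8). Iterating from $Q=0$ and using (a) shows that $Q[d]\in\mathcal K$ and that $Q[d]$ increases with $d$.

Members of $\mathcal C$ are increasing, so $d_{\rm lo}\preceq d\preceq d_{\rm hi}$ for all $d\in\mathcal D$. Thus $x_{\rm lo},x_{\rm hi}$ form a bracket that contains every pair $(d,Q[d])$. By Lemma 1 and (8), its width is
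$$2\langle d_{\rm hi}-d_{\rm lo},Q[d_{\rm hi}]-Q[d_{\rm lo}]\rangle\le4B.$$

**Part (b): the fixed point.** Assumption 1 gives
$$\|d_\pi-d_{\pi'}\|_1\le\frac{\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1}{1-\theta},\tag{9}$$
so a PO policy $\pi^*$ exists. Let $d^*=d_{\pi^*}$. Define $u_Q=\pi^*Q+\lambda\,\mathrm{ent}_{\pi^*}$ at states with $d^*(s)>0$, and $u_Q=v_Q$ at the other states. The map $Q\mapsto\nabla\Phi(d^*)+G_{u_Q}(d^*)$ is again a $\theta$-contraction. Let $Q$ be its fixed point, and put $u=u_Q$.

Redefine $\pi^*=\pi_Q$ at states with $d^*(s)=0$. This leaves $d^*$ unchanged and makes $u=\pi^*Q+\lambda\,\mathrm{ent}_{\pi^*}$ everywhere.

For every $\pi$, the state marginal of $d_\pi$ is $m(d_\pi)$. Therefore
$$J(d_\pi)=\Psi(d_\pi)+\sum_sd_\pi(s)\big[\pi Q+\lambda\,\mathrm{ent}_\pi-u\big](s),\tag{10}$$
where $\Psi(d)=\Phi(d)+\langle m(d),u\rangle-\langle d,Q\rangle$. By the choice of $Q$, we have $\nabla\Psi(d^*)=0$.

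The term in square brackets is concave in $\pi$. It vanishes at $\pi^*$, and it attains its maximum $v_Q-u\ge0$ at $\pi_Q$. For $\pi_t=(1-t)\pi^*+t\pi_Q$, Eqs. (9) and (10) give
$$J(d_{\pi_t})-J(d^*)\ge t\sum_sd^*(s)(v_Q-u)(s)-o(t).$$
Optimality forces $u=v_Q$ at the visited states, and hence everywhere. The maximizer $\pi_Q$ is unique, so $\pi^*=\pi_Q$, and also $Q=Q[d^*]$. Thus $x^*=(d^*,Q[d^*])$ is a fixed point in the bracket, and (10) gives $E(x^*)=J(d^*)$.

**Part (c).** Let $\pi=\pi_Q$, $d'=m(d)\circ\pi$ and $\Delta=\|d'-d\|_1$. Since $v_Q=\pi Q+\lambda\,\mathrm{ent}_\pi$,
$$E(d,Q)-J(d_\pi)=[\Phi(d)-\Phi(d_\pi)]+\lambda\langle m(d)-m(d_\pi),\mathrm{ent}_\pi\rangle+\langle d'-d,Q\rangle .$$
Contraction gives $\|d-d_\pi\|_1\le\Delta/(1-\theta)$. By Lemma 1, the three terms are at most $R$, $\lambda\log|\mathcal A|$ and $R$, each multiplied by $\frac\Delta{2(1-\theta)}$. Their sum is at most $B\Delta$. ∎

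## E Proof of Theorem 2

We may assume $x_{\rm lo}=0$. Indeed, replacing $T$ by $x\mapsto T(x+x_{\rm lo})-x_{\rm lo}$ and $H$ by $x\mapsto H(x+x_{\rm lo})-x_{\rm lo}\cdot x$ preserves (3) and changes $E$ by a constant.

Let $I=\{x\in X:0\preceq x\preceq x_{\rm hi}\}$. This set is convex, and $T(I)\subseteq I$. Averaging and $T$ both preserve order, so induction shows that $x_i^t$ lies in $I$ and increases in $i$ and $t$.

Write $W=2w+1$. For $u\succeq0$, let $|u|=u\cdot x_{\rm hi}$. This quantity is additive, and $|x_{\rm hi}|=K$. By (3), for $x\preceq y$ in $I$ and any $u\in I$,
$$H(y)-H(x),\quad u\cdot(y-x),\quad \tfrac12(y\cdot y-x\cdot x)\quad\text{all lie in }[0,|y-x|].\tag{11}$$
For any increasing sequence $(y_i)_{i\in\mathbb Z}$ in $I$, telescoping gives
$$\sum_{i=1}^L|y_{i+w}-y_{i-w}|\le2wK.\tag{12}$$

**Step 1: a chain pinned at $x^*$.** Let $z^t$ follow (5) with the right end pinned at $x^*$. It increases in $i$ and $t$, and it stays below $x^*$. Each free site moves by at most $K$ in total. So there is a time $t_0<L$ at which the increments $\delta_i=z_i^{t_0+1}-z_i^{t_0}\succeq0$ satisfy $\sum_i|\delta_i|\le K$.

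Write $z=z^{t_0}$. We have $T\bar z_i\preceq z_i+\delta_i$ for all $i\ge1$. This is an equality at the free sites, and for $i>L$ it follows from $T\bar z_i\preceq Tx^*=x^*$. We also have
$$0\preceq\bar z_i-\bar z_{i-1}=\frac{z_{i+w}-z_{i-w-1}}W\preceq\frac{x_{\rm hi}}W.$$
Fix $1\le j\le L$. Since $\bar z_i=x^*$ for large $i$, summing (3) gives
$$H(x^*)-H(\bar z_j)\le\sum_{i>j}(z_i+\delta_i)\cdot(\bar z_i-\bar z_{i-1})\le\frac KW+\frac1W\sum_{i>j}z_i\cdot(z_{i+w}-z_{i-w-1}).$$

Put $g_i=z_i\cdot z_{i+w+1}$. The $i$-th term of the last sum is at most $g_i-g_{i-w-1}$. By telescoping, that sum is at most
$$(w+1)\,x^*\cdot x^*-\sum_{i=j-w}^jg_i\le(w+1)\big(x^*\cdot x^*-z_{j-w}\cdot z_{j-w}\big).$$
Using $\frac{w+1}W=\frac12+\frac1{2W}$ and then (11), we obtain
$$E(x^*)\le H(\bar z_j)-\tfrac12z_{j-w}\cdot z_{j-w}+\frac{3K}{2W}\le E(z_j)+|z_{j+w}-z_{j-w}|+\frac Kw .$$
Summing over $j$ and using (12) gives
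$$\sum_{j=1}^LE(z_j^{t_0})\ge LE(x^*)-2wK-\frac{LK}w.\tag{13}$$

**Step 2: a potential for the real chain.** From now on, a profile is an element $y\in I^L$. It is extended by $0$ on the left and by $x_{\rm hi}$ on the right. Thus $\bar y_i=(My)_i+b_ix_{\rm hi}$, where $M_{ij}=\mathbf 1\{|i-j|\le w\}/W$ is symmetric, $b_i\ge0$ and $\sum_ib_i\le w$. Define
$$(\mathbf Ty)_i=T\bar y_i,\qquad\mathbf E(y)=\sum_{i=1}^L\Big[H(\bar y_i)-\tfrac12y_i\cdot(My)_i\Big].$$
If $y\preceq y'\preceq\mathbf Ty$ at every site, then (3) and the symmetry of $M$ give
$$\mathbf E(y')-\mathbf E(y)\ge\sum_i\Big(T\bar y_i-\frac{y_i+y_i'}2\Big)\cdot\big(M(y'-y)\big)_i\ge0,\tag{14}$$
because both factors lie in the cone.

If $y$ increases in $i$, then $y_i$ and $\bar y_i$ both lie between $y_{i-w}$ and $y_{i+w}$. Substitute $(My)_i=\bar y_i-b_ix_{\rm hi}$ into $\mathbf E$. The terms with $b_i$ contribute between $0$ and $wK/2$, so (11) and (12) give
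$$\sum_iE(y_i)-3wK\le\mathbf E(y)\le\sum_iE(\bar y_i)+2wK.\tag{15}$$

**Step 3: comparing the two chains.** Regard the free part of $z^s$ as a profile. Since $x^*\preceq x_{\rm hi}$, we have $z^{s-1}\preceq z^s\preceq\mathbf Tz^{s-1}$. Define
$$y^s=\mathbf T^{\,t_0-s}z^s,\qquad 0\le s\le t_0,$$
so that $y^0=x^{t_0}$ and $y^{t_0}=z^{t_0}$. For $s\ge1$, the monotonicity of $\mathbf T$ gives
$$y^s\preceq\mathbf T^{\,t_0-s+1}z^{s-1}=y^{s-1}\preceq\mathbf T^{\,t_0-s+1}z^s=\mathbf Ty^s .$$
By (14), $\mathbf E(y^{s-1})\ge\mathbf E(y^s)$. Eq. (14) also shows that $\mathbf E(x^t)$ increases with $t$. Hence
$$\mathbf E(x^t)\ge\mathbf E(x^{t_0})\ge\mathbf E(z^{t_0})\qquad\text{for all }t\ge L.$$
Applying (15) to both ends and then using (13) gives
$$\sum_iE(\bar x_i^t)\ge LE(x^*)-7wK-\frac{LK}w.\qquad∎$$

## F Proof of Theorem 3

Here $L=\Gamma w^2$ with $\Gamma\ge2$. Expectations are over the output index $(i,t)$. Theorems 1(b) and 2 give
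$$\mathbb E\,E(\bar x_i^t)\ge\max_\pi J(d_\pi)-\frac{18B}w.$$
Averaging and $T$ both preserve (8), so Theorem 1(c) applies to every $\bar x_i^t$. Its residual is $\|d_i^{t+1}-\bar d_i^t\|_1$. By monotonicity in $i$ and $t$, together with (6),
$$\|d_i^{t+1}-\bar d_i^t\|_1\le\langle e,d_i^{t+1}-d_i^t\rangle+\langle e,d_{i+w}^t-d_{i-w}^t\rangle .$$
The first term telescopes in $t$ and has mean at most $\Gamma/L$. The second telescopes in $i$ and has mean at most $2w\Gamma/L$. The mean residual is therefore at most $3/w$, and the expected loss in $J$ is at most $21B/w$. Dividing by $1-\gamma$ completes the proof. ∎

## G Proof of Theorem 4

By the remark after Theorem 3, we may assume $\lambda>0$.

**Step 1: tilted problems.** Fix $\eta\in(0,1)$ and an integer $N\ge1$, and let $\xi=\eta/(N+1)$. Let $\nu_{\rm lo},\nu_{\rm hi}$ be the state marginals of $d_{\rm lo},d_{\rm hi}$. For $\alpha\in[0,\eta]$, define
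$$\Phi^\alpha(d)=\Phi(d)+\alpha\langle e,d\rangle,\qquad m^\alpha=(1-\eta)m+\alpha\nu_{\rm hi}+(\eta-\alpha)\nu_{\rm lo}.$$
This pair satisfies Assumptions 1–2 with $R+\eta\Gamma$ in place of $R$. The proofs above use the environment only through $(\Phi,m)$, so Theorem 3 applies to it.

The tilt moves each steady state by at most $2\eta/(1-\theta)$ in $\ell_1$. It therefore changes each $J(d_\pi)$ by at most $\eta(\Gamma+B)$.

Let $T^\alpha$ be the tilted map. It increases with $\alpha$. By iteration, so do the solutions $Q^\alpha[d]$ and all exact iterates $x_i^{t,\alpha}$. The Bellman equation then gives
$$Q^{\alpha'}[d]-Q^\alpha[d]\succeq(\alpha'-\alpha)e\qquad\text{for }\alpha'\ge\alpha.\tag{16}$$

**Step 2: stability.** Draw $\alpha$ uniformly from $\{\xi,2\xi,\dots,N\xi\}$, and run Algorithm 1 on the tilted problem using estimates. Suppose the following accuracy conditions hold.

- The two pinned $Q$-functions, and the second component of each evaluation of $T^\alpha$, have $\ell_\infty$ error at most $\xi$, up to constants on types.
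- The first component of each evaluation uses kernel rows that are distributions on the correct type, with $\ell_1$ error at most $\xi$.

For increasing $v$, the error in $\langle m^\alpha(d),v\rangle$ is then at most $\xi\langle\nu_{\rm hi}-\nu_{\rm lo},v\rangle$. Taking $v=\pi_Qf$ for $f\in\mathcal C$ controls the first component, and Lemma 2 controls the second. So each estimated evaluation at $x$ lies between $T^{\alpha-\xi}x$ and $T^{\alpha+\xi}x$. By (16) and induction, the computed iterates satisfy
$$x_i^{t,\alpha-\xi}\preceq\hat x_i^t\preceq x_i^{t,\alpha+\xi}.$$
They remain in $X$ because $\mathcal K+\mathcal C=\mathcal K$.

Fix the output index $(i,t)$. Let $\sigma^\alpha$ and $\hat\sigma$ be the steady states, in the original problem, of the exact and computed output policies. Iterating (7) shows that $d_{\pi_Q}$ increases with $Q\in\mathcal K$. Hence $\sigma^\alpha$ and $\hat\sigma$ both lie between $\sigma^{\alpha-\xi}$ and $\sigma^{\alpha+\xi}$. By (6),
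$$\|\hat\sigma-\sigma^\alpha\|_1\le2\langle e,\sigma^{\alpha+\xi}-\sigma^{\alpha-\xi}\rangle .$$
The right side telescopes in $\alpha$ and has mean at most $4\Gamma/N$.

The bound $|x\log x-y\log y|\le\sqrt{|x-y|}$ on $[0,1]$ gives
$$|\mathrm{Ent}(d)-\mathrm{Ent}(d')|\le2\sqrt{|\mathcal S||\mathcal A|\,\|d-d'\|_1}.$$
So runs that meet the accuracy conditions contribute at most
$$\frac{21}w\Big(B+\frac{\eta\Gamma}{1-\theta}\Big)+2\eta(\Gamma+B)+\frac{2R\Gamma}N+4\lambda\sqrt{\frac{|\mathcal S||\mathcal A|\Gamma}N}$$
to the expected loss in $J$. Polynomial choices of $w$, $1/\eta$ and $N$ make this at most $(1-\gamma)\epsilon/2$. In particular, $1/\xi$ is polynomial.

Since $0\le J\le1+\lambda\log|\mathcal A|$, it remains to meet the accuracy conditions except with a suitable inverse polynomial probability.

**Step 3: setting (a).** Empirical frequencies estimate the kernel rows. For the second component, we need the gradient of $F(d)=\Phi(d)+(1-\eta)\langle m(d),v\rangle$ for a known $v$. By Lemma 1, $\mathrm{sp}(v)$ stays polynomially bounded along an accurate run. After centering $v$ on each type, values of $F$ are means of bounded simulator samples.

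Let $d'$ be obtained from $d$ by moving all the mass of type $k$ to a pair $(s,a)$ of that type. Then $\langle\nabla F(d),d'-d\rangle/\rho_k$ equals $\nabla F(d)(s,a)$ up to a constant depending only on $k$. We estimate this derivative by a one-sided difference with step $\zeta$, using values accurate to $\zeta^2$. The resulting error is
$$\mathcal O\big(\zeta(1+\beta)(1+\mathrm{sp}(v))/D\big).$$
By Hoeffding's inequality and a union bound, any inverse polynomial accuracy costs polynomially many samples. The pinned $Q$-functions are obtained by iterating their $\theta$-contractions with error $(1-\theta)\xi/4$ per step.

**Step 4: setting (b).** We use a variant whose iterates can all be deployed. Let $\mathcal D_p\subseteq\mathcal D$ be the polytope of occupancy measures of the fixed kernel. For a reward $y\in\mathcal K$, let $d(y)$ be the occupancy measure of its soft-optimal policy. On $\mathcal D_p\times\mathcal K$, define
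$$T'(d,y)=(d(y),\nabla\Phi(d)),\qquad H'(d,y)=\Phi(d)+\max_{d'\in\mathcal D_p}\big[\langle y,d'\rangle+\lambda\,\mathrm{Ent}(d')\big].$$
As in Appendix D, the soft $Q$-function of $y$ lies in $\mathcal K$ and increases with $y$. By iterating (7), $d(y)$ also increases with $y$, so $T'$ preserves order. Eq. (3) follows from (iii) and the fact that $d(y)$ is a subgradient of the maximum.

Let $d^-$ and $d^+$ be the occupancy measures of always playing the least and the greatest action. The argument of (7), with a constant action, gives $d^-\preceq d_\pi\preceq d^+$ for all $\pi$. Thus the points $(d^\pm,\nabla\Phi(d^\pm))$ form a bracket of width at most $4R$.

The bracket contains $(d^*,\nabla\Phi(d^*))$. This is a fixed point with potential $J(d^*)$, because $Q[d^*]$ is the soft $Q$-function of $\nabla\Phi(d^*)$ up to constants on types. For $\mathrm{sp}(y)\le R$, Lemma 1 bounds the potential by
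$$E'(d,y)\le J(d(y))+R\|d(y)-d\|_1 .$$
Hence Appendix F applies to $T'$, with the soft-optimal policy of $\bar y_i^t$ as output.

Steps 1–2 also apply, tilting only $\Phi$. Use gradient accuracy $\xi/2$, and solve each MDP to Bellman residual $\xi/2$. Such a solution is exact for a reward within $\xi/2$ of its input, so the sandwich of Step 2 is preserved.

It remains to estimate $y=\nabla\Phi(d)$ for $d\in\mathcal D_p$. Let $\pi^0$ be the uniform policy, and let $A_y$ be its unregularized advantage function for the reward $y$. Then $A_y-y$ has the form $\gamma\sum_{s'}p(s'|s,a)u(s')-u(s)$. Such terms are closed under averaging and do not change soft-optimal policies. So it suffices to estimate $A_y$.

Let $\pi^{s,a}$ agree with $\pi^0$ except that it plays $a$ at $s$. The performance difference identity gives
$$A_y(s,a)=\frac{\langle y,d_{\pi^{s,a}}-d\rangle-\langle y,d_{\pi^0}-d\rangle}{d_{\pi^{s,a}}(s)} .$$
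The denominator is known and is at least $D$. The numerator consists of two directional derivatives of $\Phi$ inside $\mathcal D_p$, which we estimate as in Step 3. To sample $\Phi(\tilde d)$ for $\tilde d\in\mathcal D_p$, deploy the policy $\tilde d(s,a)/\tilde d(s)$ and record the reward at an independent time $t$ drawn with probability $(1-\gamma)\gamma^t$. ∎

## H Proof of Theorem 5

Maximum cut and minimum vertex cover are APX-complete on cubic graphs (Alimonti and Kann, 2000). Both optima are $\Theta(n)$ on $n$ vertices. So for some $c>0$, it is NP-hard to approximate either within an additive $cn$.

Given a cubic graph, take one type of mass $1/n$ for each vertex. For a feature $f$ and a vertex $u$, let $Z_u^f(d)$ be the conditional mean of $f$ within a neighboring type, averaged over the three neighbors of $u$. In all three constructions the kernel is fixed, and $R$ and $h$ are bounded. The objective is affine in each type's own variables, so any solution can be rounded one type at a time without loss.

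**Without (i).** Use one-state types and actions $(a_1,a_2)\in\{0,1\}^2$, with
$$r_d(u,a)=\tfrac14\big[a_1Z_u^{a_2}(d)+a_2Z_u^{a_1}(d)+2(1-a_1a_2)\big].$$
Condition (ii) is trivial, and (iii) holds as for (2). In a deterministic policy, changing $(1,1)$ to $(1,0)$ gains $\frac1{2n}$ from the last term and loses at most $\frac1{2n}$ from the others. Changing $(0,0)$ to $(1,0)$ loses nothing. The remaining policies are cuts, and $\Phi$ equals $\frac12$ plus a quarter of the fraction of edges cut.

**Without (ii).** Give each type the states $(s_1,s_2)\in\{0,1\}^2$, with initial state $(0,0)$. From every state, action $0$ leads to $(1,0)$ and action $1$ leads to $(0,1)$. Let
$$r_d((u,s),a)=\tfrac12\big[s_1Z_u^{s_2}(d)+s_2Z_u^{s_1}(d)\big].$$
This has the form (2), so (i) and (iii) hold. Under any policy, the states $(0,1)$ and $(1,0)$ of type $u$ have masses $\gamma x_u/n$ and $\gamma(1-x_u)/n$ for some $x_u\in[0,1]$. Both endpoints are attainable. Then $\Phi$ is $\gamma^2/2$ times the expected fraction of edges cut when the $x_u$ are rounded independently.

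**Without (iii).** Use one-state types and two actions, so that (i) and (ii) are trivial. With $x_u=n\,d(u,1)$, let
$$r_d(u,a)=\frac{1-a}3+\frac1{3n}\sum_{\text{edges }\{v,v'\}}\big[1-(1-x_v)(1-x_{v'})\big].$$
Suppose action $1$ is played on a vertex set $U$ that leaves $q(U)$ edges uncovered. Then
$$\Phi=\frac56-\frac{|U|+q(U)}{3n}.$$
Adding one endpoint of each uncovered edge gives a vertex cover of size at most $|U|+q(U)$. So maximizing $\Phi$ amounts to finding a minimum vertex cover.

In each case, an $\epsilon_0$-PO policy for a sufficiently small constant $\epsilon_0$ yields an additive $cn$ approximation. ∎
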